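# On-Policy TD with the Huber Loss: PPA-Completeness Above Discount One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi et al. showed that temporal-difference (TD) learning converges when an optimization force dominates a target force. They cover the Huber loss by adding a ridge term, which supplies all of the optimization force. We ask what remains of the TD fixed-point without the ridge, in the favorable setting of linear features and on-policy sampling. The answer changes at discount $\gamma=1/2$. Up to this value, a fixed-point always exists, it can be recovered from a weakly regularized one, and finding it is in PPAD. Above it, every off-policy expected update is, up to a positive factor, exactly an on-policy one, and deciding whether a fixed-point exists is NP-complete. Generic instances still have a fixed-point, by the Borsuk–Ulam theorem, and we prove that finding it is PPA-complete. Unless PPAD = PPA, even an oracle for all regularized fixed-points does not make the unregularized problem tractable.

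## 1 Introduction

Much of the theory of temporal-difference (TD) learning [2] rests on one result. With linear features, the squared loss and on-policy sampling, TD converges to the unique solution of a linear system [3]. Implementations often depart from the squared loss. In particular, DQN clips the TD error, which amounts to using the Huber loss [4].

Asadi, Sabach, Liu, Gottesman and Fakoor [1] gave a theory that allows such losses. They write TD as
$$\theta^{t+1}\approx\arg\min_w H(\theta^t,w)$$
and prove convergence when the strong convexity $F_w$ of $H$ in $w$ exceeds the Lipschitz constant $F_\theta$ of $\nabla_wH$ in $\theta$. Their first example beyond the squared loss is the Huber loss with linear features. This loss grows only linearly, so they add a ridge term to make $F_w$ positive, and the ridge moves the fixed-point. The natural improvement would be to drop the ridge under on-policy sampling, as one can for the squared loss, or at least to send it to zero.

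We show how far this can go at the level of the fixed-point itself. For $\gamma\le1/2$, a small enough ridge leads to a true fixed-point. For every $\gamma>1/2$, finding a fixed-point is complete for PPA, the complexity class of the Borsuk–Ulam theorem. This class contains PPAD, the class of Brouwer's theorem and of Nash equilibria, and is believed to be larger. Every regularized problem lies in PPAD. To our knowledge, no problem in reinforcement learning was previously known to be PPA-complete.

We begin with a small example in which clipping lets the target force win on-policy. We then turn the example into a gadget that exactly cancels the stabilizing effect of on-policy sampling. All proofs are in the appendix.

## 2 Problem Setting

An *instance* consists of a finite Markov reward process $\langle\mathcal S,R,P,\gamma\rangle$ with $\gamma\in(0,1)$, features $\phi(s)\in\mathbb R^n$ forming the rows of a matrix $\Phi$, and a distribution $d$ on $\mathcal S$. It is *on-policy* if $P$ is irreducible and $d$ is its stationary distribution. We write
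$$\bar\phi(s)=\sum_{s'}P(s'\mid s)\phi(s'),\qquad \psi(s)=\phi(s)-\gamma\bar\phi(s).$$

The Huber loss is $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise. Its derivative is the clipping function $c(z)=\max(-1,\min(1,z))$. The objective with ridge coefficient $\lambda\ge0$ is
$$H_\lambda(\theta,w)=\sum_s d(s)\,h\big(\phi(s)^\top w-R(s)-\gamma\bar\phi(s)^\top\theta\big)+\frac\lambda2\|w\|_2^2 .$$
As in [1], Algorithm 1 takes $\theta^{t+1}$ to be a minimizer of $H_\lambda(\theta^t,\cdot)$. Algorithm 2 instead takes $K$ gradient steps of size $\alpha$ from $\theta^t$. We write $L$ for the Lipschitz constant of $\nabla_wH_\lambda$ in $w$.

The unregularized expected TD update is the negative of
$$G(\theta)=\nabla_wH_0(\theta,\theta)=\sum_s d(s)\,\phi(s)\,c\big(\psi(s)^\top\theta-R(s)\big).\tag{1}$$
We call $\psi(s)^\top\theta-R(s)$ the *error* of $s$. A *fixed-point* is a zero of $G$. A *ridge fixed-point* solves $G(\theta)+\lambda\theta=0$ for a given $\lambda>0$.

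DQN applies $h$ to the sampled error rather than the expected one. That is the special case of (1) in which transitions play the role of states. In all the instances we construct, each state with a nonzero feature has a single successor, so the two versions agree.

## 3 TD Fixed-Points as a Search Problem

Call a state *active* if $d(s)\phi(s)\ne0$. Call an instance *generic* if every set of at most $n$ active states has linearly independent vectors $\psi(s)$. These vectors are rows of $(I-\gamma P)\Phi$, and $I-\gamma P$ is invertible, so almost every $\Phi$ gives a generic instance. For a fixed rational $\gamma$ we study the following problem.

> **Huber-TD($\gamma$).** Given an on-policy instance with rational data, output either a rational fixed-point or a set of at most $n$ active states whose vectors $\psi(s)$ are linearly dependent.

On a generic instance, only a fixed-point is an acceptable answer.

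The classes PPAD $\subseteq$ PPA were defined by Papadimitriou [6], and they differ relative to an oracle [7]. We use three known results.

- **(A) Piecewise-linear Brouwer** [8]. Let a map from a rational box to itself be given by a circuit with rational constants, addition, multiplication by constants, max and min. Finding an exact fixed-point of the map is in PPAD.
- **(B) Tucker** [6, 9, 10]. Let a circuit label the grid $\{-Q,\dots,Q\}^n$ with $\{\pm1,\dots,\pm n\}$, where $Q$ is given in binary, so that opposite boundary points have opposite labels. Then two points at $\ell_\infty$ distance one have opposite labels, and finding such a pair is in PPA.
- **(C) Consensus halving** [11, 12, 13]. Let $\mu_1,\dots,\mu_n$ be probability measures on $[0,1]$ with rational piecewise-constant densities. It is PPA-hard to split $[0,1]$ into sets $A^+$ and $A^-$, using at most $n$ cuts, so that $|\mu_i(A^+)-\mu_i(A^-)|\le1/10$ for all $i$.

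## 4 Making the Divergence Example On-Policy

Asadi et al. identify their two forces in a classical example [14], where a state with feature 1 leads to a state with feature 2. For $\gamma>1/2$ the first state pushes $\theta$ outward, and the second pulls it back. With the squared loss and on-policy sampling the pull always wins, because states are weighted by the size of their errors. Clipping removes this weighting.

Let $\gamma>1/2$ and choose $q\in(1/\gamma,2)$. Since $1<q<2$, there is a $k$ with
$$\sigma_0:=1+q+\dots+q^{k-1}-q^k>0 .$$
Consider a deterministic cycle through $k+2$ states with scalar features $1,q,\dots,q^k,0$ and zero rewards. Its stationary distribution is uniform, and $\theta=0$ represents the true value function. For $\gamma>2/3$, the four features $1,\frac32,\frac94,0$ suffice.

**Proposition 1.** On this instance, let $\lambda=0$ and $\theta^0>1/(\gamma q-1)$. Then $\theta^t\to\infty$ under Algorithm 1, and under Algorithm 2 for every $K\ge1$ and $\alpha\in(0,1/L]$.

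Once all errors are clipped, each state votes with the size of its feature. The $k$ lower rungs of this ladder push outward, and together they outvote the top rung. The construction needs both $q>1/\gamma$ and $q<2$, so it fails for $\gamma\le1/2$. The next section explains why.

## 5 Fixed-Points with a Small Discount

Although $H_0$ is not strongly convex, a version of the two forces survives in the norm $\|v\|_{1,d}=\sum_sd(s)|v(s)|$. Let $C_R=2\|R\|_\infty+1/2$.

**Proposition 2.** On an on-policy instance, for all $\theta$ and $w$,
$$w^\top\nabla_wH_0(\theta,w)\ \ge\ \|\Phi w\|_{1,d}-2\gamma\|\Phi\theta\|_{1,d}-C_R .$$

Far from the origin, the optimization force is therefore at least $1$ and the target force at most $2\gamma$, whatever the features are. This does not give a contraction, but it lets us send the ridge to zero.

**Proposition 3.** For every instance and every $\lambda>0$, a ridge fixed-point exists, and finding one is in PPAD. If the instance is on-policy and $\gamma\le1/2$, then every ridge fixed-point satisfies $\|G(\theta)\|_2^2\le\lambda C_R$. In that case a fixed-point exists, and finding one is in PPAD.

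## 6 Fixed-Points with a General Discount

We can now state the main result.

**Theorem 4.** Fix a rational $\gamma\in(0,1)$ and consider on-policy instances.

1. If $\gamma\le1/2$, every instance has a fixed-point, and Huber-TD($\gamma$) is in PPAD.
2. If $\gamma>1/2$, deciding whether a fixed-point exists is NP-complete. Every generic instance has one, and Huber-TD($\gamma$) is PPA-complete.

Thus $1/2$ is the exact threshold for guaranteed existence. It is also the exact threshold for PPA-hardness, unless PPAD = PPA. The first part is Proposition 3. We prove the second in three steps. Constants in $O(\cdot)$ depend only on $\gamma$.

### 6.1 Simulating Off-Policy Updates

A *clip sum* is a map of the form
$$F(\theta)=\sum_{j=1}^J a_j\,c(p_j^\top\theta-r_j),\qquad a_j,p_j\in\mathbb R^n,\quad r_j\in\mathbb R .$$
By (1), the map $G$ of any instance is a clip sum, whatever its distribution and discount.

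**Proposition 5.** For every $\gamma\in(1/2,1)$ there is a constant $Z>0$ with the following property. For every clip sum $F$ with $J$ terms, there is an aperiodic on-policy instance with discount $\gamma$, $n$ features and $O(J)$ states such that
$$G(\theta)=\frac{F(\theta)}{ZJ}\qquad\text{for all }\theta\in\mathbb R^n .$$
For rational data, the instance can be built in polynomial time.

A single transition can produce any one term. Stationarity then forces us to update the successor state too, which creates an unwanted restoring term. We cancel that term with a few ladders like the one in Section 4.

The identity is exact and global. After rescaling the step size, every trajectory of off-policy Huber TD with $K=1$ is an on-policy trajectory. Taking $F\equiv c(1)=1$ gives an on-policy instance whose expected update is a nonzero constant. Proposition 3 rules this out for $\gamma\le1/2$.

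**Corollary 6.** For every rational $\gamma\in(1/2,1)$, deciding whether an on-policy instance has a fixed-point is NP-complete, even with features and rewards of size $O(1)$.

### 6.2 Existence by Parity

Instances without a fixed-point are exceptional. Far from the origin, rewards become negligible and $G$ behaves like an odd map. Such a map need not send the iterates inward, so Brouwer's theorem does not apply. The Borsuk–Ulam theorem does.

**Proposition 7.** Every generic instance has a fixed-point, for every distribution $d$ and every discount. Moreover, Huber-TD($\gamma$) is in PPA, even if off-policy instances are allowed.

### 6.3 Hardness

To see why parity cannot be avoided, read $\theta$ as the coefficients of a polynomial $f_\theta$. A clip sum can have $\sum_jc(f_\theta(x_{ij}))$ as its $i$-th coordinate. When most errors are clipped, this coordinate vanishes only if the sign of $f_\theta$ splits the points $x_{ij}$ almost evenly. A fixed-point then halves many measures at once.

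**Proposition 8.** Fix a rational $\gamma\in(1/2,1)$. From an instance of (C) with $n$ measures, one can build in polynomial time a generic on-policy instance with $n+1$ features, $O(n^3)$ states, and features and rewards of size $O(1)$. Any rational $\theta$ with
$$\|G(\theta)\|_\infty\le\frac1{20Z(n+1)}$$
yields a solution of (C) in polynomial time.

Together with Corollary 6 and Proposition 7, this proves Theorem 4. Hardness needs neither an exact solution nor large rewards. For $\gamma\ge0.9$, all rewards can be taken from $\{0,\pm1,\pm3\}$.

### 6.4 Consequences for the Ridge

Let $\gamma>1/2$ and apply Proposition 5 to $F(\theta)=-c(\theta-1)$. The only fixed-point is $\theta=1$. Yet $-1/(Z\lambda)$ is a ridge fixed-point for every $\lambda>0$. Whenever $F_\theta<F_w$ it is the only one, so it is the limit guaranteed in [1]. It has the wrong sign, and weakening the ridge moves it further from the fixed-point.

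A more elaborate use of regularization cannot repair this in general.

**Corollary 9.** Fix a rational $\gamma\in(1/2,1)$. Unless PPAD = PPA, no polynomial-time algorithm solves Huber-TD($\gamma$), even with an oracle that returns a ridge fixed-point for any rational instance and any rational $\lambda>0$ it chooses.

## 7 Related Work

The objective, the fixed-point equation and the language of two forces come from Asadi et al. [1]. Patterson, Liao and White [5] describe the fixed-point of the clipped DQN update as an open question, and design gradient methods for a different Huber objective. Theorem 4 addresses the existence and computation of that fixed-point in linear prediction. Manek and Kolter [15] show that regularization can harm off-policy TD with the squared loss. De Farias and Van Roy [16] show that fixed-points can fail to exist in control. Our instances are on-policy and have no actions.

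The closest complexity result we can point to is due to Anagnostides et al. [17]. They study performative stability, which has the same two-argument structure, and prove PPAD-completeness just beyond the contraction threshold. Their objectives are not required to come from a Markov chain, and their domains are compact, so Brouwer's theorem applies. Our objective is that of unconstrained on-policy TD, and it leads to a different class. Equations like (1) also arise in instrumental-variable quantile regression, where minimizing the residual is NP-hard [18].

Filos-Ratsikas and Goldberg proved that consensus halving, necklace splitting and the discrete ham sandwich problem are PPA-complete [11, 12]. Deligkas et al. [13] obtained hardness at constant accuracy. Halving measures by the sign of a polynomial is the classical moment-curve argument [19]. Off-policy, with unit-vector features and the sign in place of $c$, equation (1) is essentially a ham sandwich problem. The new ingredients here are the exact on-policy simulation, its threshold at $1/2$, and a reduction that survives the passage to generic features.

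## 8 Open Questions

1. Our cancellation uses rewards larger than the clipping level. Does Theorem 4 hold when rewards are also clipped to $[-1,1]$, as in DQN?
2. The solutions in Proposition 8 have exponentially large norm. Does PPA-hardness persist on generic instances whose fixed-points all have polynomial norm?
3. In control, the maximum over actions breaks the odd symmetry behind Proposition 7. Which greedification operators preserve generic existence?

## 9 Conclusion

We determined when the Huber TD fixed-point survives removal of the ridge. Up to $\gamma=1/2$, on-policy sampling keeps the optimization force ahead of the target force far from the origin, which is enough to guarantee a fixed-point. Above $1/2$, on-policy sampling places no restriction on the expected update beyond its scale. Generic fixed-points then exist by parity, and finding one is PPA-complete.

## References

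[1] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, R. Fakoor. TD convergence: An optimization perspective. *NeurIPS*, 2023. arXiv:2306.17750.

[2] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

[3] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

[4] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[5] A. Patterson, V. Liao, M. White. Robust losses for learning value functions. *IEEE TPAMI*, 2023.

[6] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.

[7] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, T. Pitassi. The relative complexity of NP search problems. *JCSS*, 1998.

[8] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Computing*, 2010.

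[9] R. M. Freund, M. J. Todd. A constructive proof of Tucker's combinatorial lemma. *J. Combinatorial Theory A*, 1981.

[10] J. Aisenberg, M. L. Bonet, S. Buss. 2-D Tucker is PPA complete. *JCSS*, 2020.

[11] A. Filos-Ratsikas, P. W. Goldberg. Consensus halving is PPA-complete. *STOC*, 2018.

[12] A. Filos-Ratsikas, P. W. Goldberg. The complexity of splitting necklaces and bisecting ham sandwiches. *STOC*, 2019.

[13] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Constant inapproximability for PPA. *STOC*, 2022.

[14] J. N. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[15] G. Manek, J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. *NeurIPS*, 2022.

[16] D. P. de Farias, B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *JOTA*, 2000.

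[17] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[18] Y. Zhu. Learning non-smooth models: Instrumental variable quantile regressions and related problems. arXiv preprint, 2018.

[19] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] S. R. Buss, A. S. Johnson. Propositional proofs and reductions between NP search problems. *Annals of Pure and Applied Logic*, 2012.

## 10 Appendix

### Proof of Proposition 1

We have
$$(k+2)\nabla_wH_0(\theta,w)=\sum_{i<k}q^i\,c\big(q^i(w-\gamma q\theta)\big)+q^kc(q^kw),$$
which is at most $-\sigma_0$ whenever $w\le\gamma q\theta-1$.

A minimizer has zero gradient, so Algorithm 1 gives $\theta^{t+1}>\gamma q\theta^t-1$. Hence the positive number $\theta^t-1/(\gamma q-1)$ grows by a factor of at least $\gamma q>1$ per iteration.

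For Algorithm 2, suppose $\theta^t>1/(\gamma q-1)$. Then $\theta^t\le\gamma q\theta^t-1$, so the first inner step increases $w$ by at least $\alpha\sigma_0/(k+2)$. For $\alpha\le1/L$, the map $w\mapsto w-\alpha\nabla_wH_0(\theta^t,w)$ is nondecreasing. By induction, no later inner step decreases $w$. Thus $\theta^{t+1}\ge\theta^t+\alpha\sigma_0/(k+2)$. ∎

### Proof of Proposition 2

For real $v$ and $y$, convexity of $h$ and the bounds $|z|-1/2\le h(z)\le|z|$ give
$$v\,c(v-y)\ge h(v-y)-h(-y)\ge|v|-2|y|-\tfrac12 .$$
Take $v=\phi(s)^\top w$ and $y=R(s)+\gamma\bar\phi(s)^\top\theta$, and average over $s\sim d$. The claim follows because stationarity gives
$$\sum_sd(s)|\bar\phi(s)^\top\theta|\le\sum_{s,s'}d(s)P(s'\mid s)|\phi(s')^\top\theta|=\|\Phi\theta\|_{1,d}.\qquad∎$$

Both membership proofs use the following standard fact about linear programs [20].

**Proposition 10.** There is a polynomial $\pi$ with the following property. Suppose a rational system of linear equations and weak inequalities has encoding length at most $\ell$, and some point violates each constraint by at most $2^{-\pi(\ell)}$. Then the system has an exact solution, computable in polynomial time.

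*Proof.* Write the system as $Ax\le b$. If it is infeasible, Farkas' lemma gives a vector $y\ge0$ of polynomial encoding length with $y^\top A=0$ and $y^\top b=-1$. Every $x$ then violates some constraint by at least $1/\|y\|_1$, which exceeds $2^{-\pi(\ell)}$ for a suitable $\pi$. So the system is feasible, and linear programming solves it. ∎

**Rounding a near fixed-point.** Given $\theta$, partition the active states into $S_+,S_-,S_0$ according to whether the clipped error is $1$, $-1$ or neither. Consider the following system in $(\theta',u)$:
$$\begin{gathered}\sum_sd(s)\phi(s)u_s=0,\\ u_s=\pm1,\quad\pm\big(\psi(s)^\top\theta'-R(s)\big)\ge1\quad(s\in S_\pm),\\ u_s=\psi(s)^\top\theta'-R(s)\in[-1,1]\quad(s\in S_0).\end{gathered}\tag{2}$$
Every solution gives a fixed-point $\theta'$. The point $\theta$, with its clipped errors, violates (2) by at most $\|G(\theta)\|_\infty$. The encoding length of (2) is polynomial in that of the instance, uniformly over partitions. Hence there is a rational $\epsilon_0\in(0,1)$ of polynomial length such that any rational $\theta$ with $\|G(\theta)\|_\infty\le\epsilon_0$ yields an exact fixed-point in polynomial time.

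### Proof of Proposition 3

Let $\varphi=\max_s\|\phi(s)\|_\infty$. The map $-G/\lambda$ sends the box $[-\varphi/\lambda,\varphi/\lambda]^n$ into itself, and the points it fixes are the ridge fixed-points. Brouwer's theorem gives existence, and (A) gives membership in PPAD.

Now let the instance be on-policy with $\gamma\le1/2$. Proposition 2 gives $\theta^\top G(\theta)\ge-C_R$. At a ridge fixed-point, therefore,
$$\|G(\theta)\|_2^2=-\lambda\,\theta^\top G(\theta)\le\lambda C_R .$$
Letting $\lambda\to0$ shows that $0$ is in the closure of the image of $G$. The map $G$ is affine on each of finitely many closed polyhedra covering $\mathbb R^n$, so its image is closed. Hence a fixed-point exists. To compute one, find a ridge fixed-point for $\lambda=\epsilon_0^2/C_R$ and round it using (2). ∎

### Proof of Proposition 5

**Loops.** A *loop* is a finite list of states with a weight $\omega>0$. Given a family of loops of total weight $W$, add a hub state with zero feature and zero reward. From the hub, the chain picks a loop with probability $\omega/W$, visits its states in order, and returns. An empty loop is a self-transition of the hub.

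This chain is irreducible, and it is aperiodic if there is an empty loop. The measure giving mass $W$ to the hub and mass $\omega$ to each state of a loop is stationary. Its total mass is $\sum\omega\,(1+\text{length})$, summed over loops. Up to division by this mass, $G$ equals
$$\sum_{s\ne\text{hub}}\omega_s\,\phi(s)\,c\big(\psi(s)^\top\theta-R(s)\big),\tag{3}$$
where $\omega_s$ is the weight of the loop containing $s$.

**Ladder heights.** Since $\gamma>1/2$, there is a $k$ with $\gamma+\dots+\gamma^k>1$. For a positive integer $m$, define
$$\beta_k=m,\qquad\beta_i=\gamma\beta_{i+1}-1\quad(0\le i<k),\qquad\sigma=\sum_{i<k}\beta_i-m .$$
As $m\to\infty$ we have $\beta_i/m\to\gamma^{k-i}$. We may therefore fix $m$ so that $\sigma>0$ and $0<\beta_i\le m$ for all $i$. For $\gamma=0.9$, taking $k=3$ and $m=4$ gives heights $0.206,\,1.34,\,2.6,\,4$ and $\sigma=0.146$. The same $k$ and $m$ work for all larger $\gamma$.

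Let $\mathcal R=\{-(m-1),-(m-3),\dots,m-1\}$. The $m$ intervals $[\rho-1,\rho+1]$ with $\rho\in\mathcal R$ tile $[-m,m]$. Hence
$$\sum_{\rho\in\mathcal R}c(mz-\rho)=m\,c(z)\qquad\text{for all }z,\tag{4}$$
since both sides vanish at $0$, have slope $m$ on $(-1,1)$, and are constant on either side of that interval.

**The gadget.** For a term $a\,c(p^\top\theta-r)$, put $b=(a-p)/\gamma$ and $z=b^\top\theta$. Use the following loops.

- One loop of weight $1$ with features $a,b$ and rewards $r,0$. Its errors are $p^\top\theta-r$ and $z$.
- For each $\rho\in\mathcal R$, a ladder of weight $1/(m\sigma)$ with features $\beta_0b,\dots,\beta_kb$. Its last state has reward $\rho$ and error $mz-\rho$. Its other states have reward $0$ and error $(\beta_i-\gamma\beta_{i+1})z=-z$.
- One empty loop of weight $1$.

The first loop contributes $a\,c(p^\top\theta-r)+b\,c(z)$ to (3). By (4), the ladders together contribute
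$$\frac b{m\sigma}\Big(-m\,c(z)\sum_{i<k}\beta_i+m\sum_{\rho\in\mathcal R}c(mz-\rho)\Big)=\frac{b\,c(z)}\sigma\Big(m-\sum_{i<k}\beta_i\Big)=-b\,c(z).$$
So the gadget contributes exactly $a\,c(p^\top\theta-r)$. Its mass is $Z=4+(k+2)/\sigma$. With one gadget per term, (3) equals $F$ and the total mass is $ZJ$. ∎

### Proof of Corollary 6

For membership in NP, guess the partition and solve (2).

For hardness, take a 3-SAT formula in $n$ variables and encode true and false by $1$ and $-1$. Define
$$\tau(z)=c(2z+1)-c(2z-1)=2\max(0,1-|z|),\qquad g(z)=2-\tau(z-1)-\tau(z+1).$$
The function $g$ is nonnegative and vanishes exactly at $\pm1$. For a clause $C$, let $\ell_C(\theta)$ be the sum of its three literals, each written as $\pm\theta_i$. On $\{\pm1\}^n$, the clause holds exactly when $\ell_C(\theta)\ge-1$. Since $1=c(1)$, the map
$$F(\theta)=\sum_{i=1}^ne_i\,g(\theta_i)+e_1\sum_C\big(1-c(\ell_C(\theta)+2)\big)$$
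is a clip sum with bounded data. Each displayed summand is coordinatewise nonnegative, so the zeros of $F$ are exactly the satisfying assignments. Now apply Proposition 5. ∎

To prove Proposition 7, we first treat solutions at infinity. Call $(y,u)$ a *balanced pair* if $y\in\mathbb R^n$ is nonzero, $u_s\in[-1,1]$ for each active $s$, and
$$\sum_sd(s)\phi(s)u_s=0,\qquad u_s=\operatorname{sign}(\psi(s)^\top y)\ \text{ whenever }\ \psi(s)^\top y\ne0 .$$

**Proposition 11.** A balanced pair yields either a fixed-point or a set of at most $n$ active states with dependent vectors $\psi(s)$. For rational data, this takes polynomial time.

*Proof.* Let $I$ be the set of active states with $\psi(s)^\top y=0$. Their vectors lie in a space of dimension $n-1$. If they are dependent, a minimal dependent subset has at most $n$ elements, and we output it.

Otherwise, solve $\psi(s)^\top x=R(s)+u_s$ for all $s\in I$, and put $\theta=x+Ty$. Each $s\in I$ has error $u_s$. Every other active state has clipped error $\operatorname{sign}(\psi(s)^\top y)=u_s$ as soon as
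$$T\,|\psi(s)^\top y|\ge1+|\psi(s)^\top x-R(s)| .$$
For such a $T$ we have $G(\theta)=0$. ∎

### Proof of Proposition 7

For $y\in[-1,1]^n$ and $\epsilon\in(0,1)$, put $t=1-\|y\|_\infty$ and
$$u_s(y)=c\left(\frac{\psi(s)^\top y-tR(s)}{\max(t,\epsilon)}\right),\qquad V_\epsilon(y)=\sum_sd(s)\phi(s)u_s(y).$$
The map $V_\epsilon$ is continuous. It is odd on the boundary of the cube, where $t=0$. If $t\ge\epsilon$, then $V_\epsilon(y)=G(y/t)$.

**Existence.** By the Borsuk–Ulam theorem, a continuous map $[-1,1]^n\to\mathbb R^n$ that is odd on the boundary has a zero. If for some $\epsilon$ a zero of $V_\epsilon$ has $t\ge\epsilon$, then $y/t$ is a fixed-point.

Otherwise, let $\epsilon\to0$ and pass to a subsequence along which the zeros $y$ and the vectors $u(y)$ converge. The limit has $\|y\|_\infty=1$. If $\psi(s)^\top y\ne0$ in the limit, the argument of $c$ tends to infinity with that sign. The limit is therefore a balanced pair. On a generic instance, Proposition 11 turns it into a fixed-point.

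**Membership in PPA.** For a partition $(S_+,S_-,S_0)$ of the active states, an index $i$ and a sign $\zeta$, consider the system in $(y',u')$ given by
$$\begin{gathered}\sum_sd(s)\phi(s)u'_s=0,\qquad y'_i=\zeta,\\ u'_s=\pm1,\quad\pm\psi(s)^\top y'\ge0\quad(s\in S_\pm),\\ |u'_s|\le1,\quad\psi(s)^\top y'=0\quad(s\in S_0).\end{gathered}\tag{5}$$
Its solutions are balanced pairs. Decrease $\epsilon_0$, keeping its length polynomial, so that Proposition 10 also applies with tolerance $\epsilon_0$ to every system (5). Set $\epsilon=\epsilon_0/(1+\|R\|_\infty)$.

In the $\ell_\infty$ norm, $V_\epsilon$ has Lipschitz constant at most
$$L_\epsilon=2\epsilon^{-2}\max_s\|\phi(s)\|_\infty\big(\|\psi(s)\|_1+|R(s)|\big).$$
Choose a positive integer $Q\ge L_\epsilon/\epsilon$ of polynomial length, and consider the grid of spacing $1/Q$ in the cube. At a grid point $y$, let $v$ be the first nonzero vector in the list $V_\epsilon(y),\,y,\,e_1$. Give $y$ the label $\operatorname{sign}(v_i)\,i$, where $i$ is the first index maximizing $|v_i|$. Opposite boundary points receive opposite labels.

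By (B) we obtain adjacent grid points with opposite labels. Either $V_\epsilon$ vanishes at one of them, or the same coordinate of $V_\epsilon$ is largest in absolute value at both and has opposite signs there. In both cases we obtain a point $y$ with $\|V_\epsilon(y)\|_\infty\le\epsilon$.

If $t\ge\epsilon$, round $y/t$ using (2). If $t<\epsilon$, partition the active states according to whether $u_s(y)$ is $1$, $-1$ or neither. Choose $i$ with $|y_i|=1-t$, and let $\zeta$ be the sign of $y_i$. Then
$$\pm\psi(s)^\top y\ge-\epsilon|R(s)|\ \text{ on }S_\pm,\qquad|\psi(s)^\top y|\le\epsilon(1+|R(s)|)\ \text{ on }S_0 .$$
So $(y,u(y))$ violates (5) by at most $\epsilon_0$. Proposition 10 gives a balanced pair, and Proposition 11 gives a valid output. ∎

### Proof of Proposition 8

Let $m$ and $Z\ge4$ be the constants from the proof of Proposition 5. Index the features by $0,\dots,n$, and put
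$$f_\theta(x)=\sum_{l=0}^n\theta_lx^l,\qquad N=\lceil200\,mZn^2\rceil .$$
In this proof, $\operatorname{sgn}z$ is $1$ for $z\ge0$ and $-1$ otherwise.

**The clip sum.** For $1\le i\le n$ and $1\le j\le N$, let $x_{ij}$ be the smallest point with $\mu_i([0,x_{ij}])=j/N$. These are rationals of polynomial length. Define
$$\Delta=\min_{i,\ j<N}(x_{i,j+1}-x_{ij})>0,\qquad\Lambda=(n+1)(2/\Delta)^n,\qquad B=4\Lambda,$$
and
$$F(\theta)=N e_0\,c\Big(\frac{\theta_0}{2B}-1\Big)+\sum_{i=1}^n\sum_{j=1}^Ne_i\,c\big(f_\theta(x_{ij})\big).$$
We count the first part as $N$ equal terms, so $J=(n+1)N$. Build the instance of Proposition 5. Every term has $\|a\|_\infty=1$ and $\|a-p\|_\infty\le1$, so all features have $\ell_\infty$ norm at most $2m$. The states of each gadget have total weight at most $Z$. All rewards lie in $\mathcal R\cup\{0,1\}$.

**Making the instance generic.** Number the non-hub states $1,2,\dots$, and let $v(s)=(1,s,\dots,s^n)$. If $s=s_0,s_1,\dots$ are the states from $s$ to the end of its loop, set
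$$\tilde\phi(s)=\phi(s)+\xi\sum_l\gamma^lv(s_l).$$
The hub keeps its zero feature and stays inactive. For every other state, $\tilde\psi(s)=\psi(s)+\xi v(s)$.

For any $n+1$ non-hub states, the determinant of their vectors $\tilde\psi(s)$ is a polynomial in $\xi$. Its leading coefficient is a nonzero Vandermonde determinant. After clearing denominators, its coefficients are integers of absolute value at most $2^\ell$, for a polynomially bounded $\ell$ that does not depend on the chosen states. By Cauchy's root bound, it has no root with $0<\xi<1/(1+2^\ell)$. There are at least $n+1$ non-hub states, so smaller sets of states have independent vectors too.

We may thus choose a rational $\xi$ of polynomial length so that the new instance is generic and, for all non-hub $s$,
$$\|\tilde\phi(s)-\phi(s)\|_\infty\le\delta,\qquad\|\tilde\psi(s)-\psi(s)\|_1\le\delta,\qquad\delta=\frac1{4mBZJ}.$$

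Let $\tilde F$ be the sum (3) for the new instance, so that its map $G$ equals $\tilde F/(ZJ)$. Let $\hat F$ be the sum (3) with the old features $\phi$ and the new vectors $\tilde\psi$. Writing $M=\|\theta\|_\infty$, we have
$$\|\tilde F(\theta)-\hat F(\theta)\|_\infty\le\frac12,\qquad\|\hat F(\theta)-F(\theta)\|_\infty\le2mZJ\delta M=\frac M{2B}.\tag{6}$$
Now suppose $\theta$ meets the stated accuracy, which means $\|\tilde F(\theta)\|_\infty\le N/20$.

**The parameter is large.** If $M\le B$, then $F_0(\theta)\le-N/2$. By (6), $\tilde F_0(\theta)\le1-N/2<-N/20$, a contradiction. Hence $E:=M/B>1$. The perturbation changes each error by at most $\delta M\le E$.

**Almost all gadgets are clipped.** Fix $i\ge1$. Each of the polynomials $f_\theta$ and $f_\theta-\theta_i$ has a coefficient of absolute value at least $M/2$. For the second, note that if $|\theta_l|<M/2$ for all $l\ge1$, then $|\theta_0-\theta_i|>M/2$.

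Lagrange interpolation at any $n+1$ of the points $x_{i1},\dots,x_{iN}$ bounds each coefficient of a polynomial of degree at most $n$ by $\Lambda$ times its largest absolute value at those points. So each of our two polynomials has absolute value below $M/(2\Lambda)=2E$ at no more than $n$ of the points. Call $(i,j)$ *good* if
$$|f_\theta(x_{ij})|\ge2E\qquad\text{and}\qquad|f_\theta(x_{ij})-\theta_i|\ge2E .$$
For each $i$, at most $2n$ pairs are not good.

In the gadget of a good pair, $z=(\theta_i-f_\theta(x_{ij}))/\gamma$ satisfies $|z|\ge1+E$. The unperturbed errors in this gadget are $f_\theta(x_{ij})$, $\pm z$ and $mz-\rho$. All have absolute value at least $1+E$, since
$$|mz-\rho|\ge m(1+E)-(m-1)\ge1+E .$$
The perturbation therefore leaves their clipped values unchanged, and the gadget contributes exactly $e_i\operatorname{sgn}f_\theta(x_{ij})$ to $\hat F(\theta)$.

The gadgets of the first $N$ terms contribute only to coordinate $0$ of $\hat F$, because their unperturbed features are multiples of $e_0$. Each of the at most $2n^2$ remaining gadgets contributes at most $2mZ$ to any coordinate. With (6), this gives, for every $i\ge1$,
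$$\Big|\tilde F_i(\theta)-\sum_{j=1}^N\operatorname{sgn}f_\theta(x_{ij})\Big|\le4mZn^2+2n+\frac12\le5mZn^2\le\frac N{40}.$$
Consequently,
$$\Big|\frac1N\sum_{j=1}^N\operatorname{sgn}f_\theta(x_{ij})\Big|\le\frac1{20}+\frac1{40}=\frac3{40}.\tag{7}$$

**Reading off the cuts.** List the distinct points $x_{ij}$ as $y_1<y_2<\cdots$, and put $y_0=0$. Assign $(y_{l-1},y_l]$ to $A^+$ or $A^-$ according to $\operatorname{sgn}f_\theta(y_l)$, and extend the last piece to $1$. For small $\epsilon>0$, the polynomial $f_\theta+\epsilon$ has these signs strictly at the points $y_l$. It has at most $n$ roots, so there are at most $n$ cuts.

Fix $i$ and put $x_{i0}=0$. The $N$ intervals $(x_{i,j-1},x_{ij}]$ each have $\mu_i$-measure $1/N$. At most $n$ of them contain a cut in their interior. Each of the others lies on the side given by $\operatorname{sgn}f_\theta(x_{ij})$. By (7),
$$|\mu_i(A^+)-\mu_i(A^-)|\le\frac3{40}+\frac{2n}N<\frac1{10}.\qquad∎$$

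### Proof of Corollary 9

By Proposition 3, the oracle solves a problem in PPAD. This class is closed under polynomial-time Turing reductions [21], so such an algorithm would place Huber-TD($\gamma$) in PPAD. That problem is PPA-hard by Proposition 8. ∎
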